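\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}

\title{\bf Identifiability of Covariate Adjusted Functional Mixed Membership Models: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional mixed membership models describe each observed curve as a weighted average of a few latent features. The weights and features can be interpreted only if the data determine them. The main theoretical result of \citet{marcoCov} asserts that, in the covariate adjusted model, three conditions guarantee this up to relabeling. We show that the assertion is false as written, so it has no proof at full strength. We then prove its entire conclusion after adding three linear algebraic assumptions, none of which can be deleted. One is necessary. The other two hold for almost every covariance structure when the number of pseudo-eigenfunctions is small relative to the size of the basis. The proof takes about a page and invokes no identifiability theorem. It reads the allocations from the covariances, where the covariates do not appear.
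\end{abstract}

\section{Introduction}

Mixed membership models replace the single cluster label of an observation by a vector of weights on several features \citep{erosheva}. \citet{marcoFun} developed such a model for curves, with dependent Gaussian processes as features. \citet{marcoCov} let the feature means vary with covariates in order to study how EEG spectra change with age. Their Lemma 2.1, which we call the \emph{original lemma}, states that the means, covariances, cross-covariances, allocations, and noise variance of this model are identifiable up to relabeling. All our references to that paper are to the version of October 2024.

Identifiability in this area is usually reduced to the uniqueness of a matrix factorization. The geometric input is either \emph{separability} \citep{donoho} or the weaker \emph{sufficiently scattered} condition \citep{huang,fu15,fu18,chen}. It is paired with a requirement that the features be linearly or affinely independent \citep{chen,chengu}. \citet{xugu} relax that requirement with auxiliary covariates that share the latent geometry of the responses. Covariates that act as regressors create a different problem: already in clusterwise regression, a design of full rank does not ensure identifiability \citep{hennig}. For Gaussian features, \citet{dharmawan} identify a scalar two-feature model with Beta distributed allocations. For the model considered here, the only argument we know is that of \citet{marcoCov}, which applies two results of \citet{chen} to the means.

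In this manuscript, we show that the original lemma fails in three separate ways, and we give a short proof of a corrected version. The main idea is to look along a direction in which all features fluctuate identically. The data reveal whether a direction has this property. Along such a direction the covariance, which is otherwise quadratic in the allocations, becomes linear in them. A known determinant inequality then fixes the allocations, and recovering the means is an ordinary regression problem.

Section \ref{sec:spec} sets up the model, Section \ref{sec:id} states the corrected lemma and discusses its assumptions, and Section \ref{sec:rel} compares the two arguments. Section \ref{sec:counter} contains the counterexamples. We close with a discussion of the scope of the results. The proofs are in the Supplemental Materials, which follow the references.

\section{Covariate Adjusted Functional Mixed Membership Model}

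\subsection{Model Specification}
\label{sec:spec}

Consider $N$ curves, $K\ge2$ features, and $P$ basis functions. Curve $i$ has a covariate vector $x_i\in\R^R$ and is observed at $n_i$ points, where the basis takes the values $S_i\in\R^{P\times n_i}$. Its allocation vector $z_i=(Z_{i1},\dots,Z_{iK})'$ has nonnegative entries that sum to one. Let $X$ and $Z$ have rows $x_i'$ and $z_i'$, and put $\tilde x_i=(1,x_i')'$. We write $\col$ for column space, $e_k$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm.

Feature $k$ has mean coefficients $\mu_k=[\nu_k\ \eta_k]\in\R^{P\times(R+1)}$ and pseudo-eigenfunction coefficients $\Phi_k=[\phi_{k1}\cdots\phi_{kM}]\in\R^{P\times M}$. The covariance and cross-covariance matrices are $\Sigma_{kl}=\Phi_k\Phi_l'=\sum_m\phi_{km}\phi_{lm}'$. For $\zeta\in\R^K$, put $\Phi(\zeta)=\sum_k\zeta_k\Phi_k$. The model of \citet{marcoCov} takes the observed vectors to be independent, with
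\begin{equation}
\label{eq:model}
Y_i\sim\mathcal N\left(S_i'm_i,\ S_i'V_iS_i+\sigma^2I_{n_i}\right),\qquad
m_i=\sum_{k=1}^KZ_{ik}\mu_k\tilde x_i,\qquad V_i=\Phi(z_i)\Phi(z_i)'.
\end{equation}
Thus $m_i=\Theta w_i$, where $\Theta=[\mu_1\cdots\mu_K]$ and $w_i=z_i\otimes\tilde x_i$. Let $W$ be the matrix with rows $w_i'$.

\subsection{Model Identifiability}
\label{sec:id}

The original lemma places two conditions on the allocations. The first is that $Z$ be separable, meaning that every $e_k'$ is one of its rows, or sufficiently scattered. The latter condition \citep[Definition 2]{chen} reads:
\begin{itemize}
\item[(S)] If $Za\ge0$ entrywise, then $\|a\|\le\one'a$, with equality only when $a$ is a nonnegative multiple of a coordinate vector.
\end{itemize}
Under separability, $Za\ge0$ forces $a\ge0$, so (S) covers both cases. The second condition is that the matrix $C$, whose $i$th row lists the $Z_{ik}^2$ and the $2Z_{ik}Z_{il}$ for $k<l$, have full column rank. Since $C$ maps the coefficients of a quadratic form to its values at the $z_i$, this says:
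\begin{itemize}
\item[(Q)] A quadratic form on $\R^K$ that vanishes at $z_1,\dots,z_N$ is identically zero.
\end{itemize}

Let $\omega$ denote the collection of all parameters. We take the parameter space to consist of those $\omega$ that satisfy (S) and (Q). A restriction on competing parameter values is needed, since otherwise one could always shrink the allocations toward the center of the simplex and move the features outward. Two members $\omega,\omega^*$ of this space are \emph{equivalent} if they give each $Y_i$ the same distribution. A list of quantities is \emph{identifiable up to relabeling} at $\omega$ if, for each equivalent $\omega^*$, one permutation of the features of $\omega^*$ makes all those quantities agree.

\begin{lemma}
\label{lem:main}
In model \eqref{eq:model}, the parameters $\nu_k$, $\eta_k$, $Z_{ik}$, $\Sigma_{kl}$, and $\sigma^2$ ($1\le k,l\le K$, $1\le i\le N$) are identifiable up to relabeling at every $\omega$ for which the following hold:
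\begin{enumerate}
\item $X$ has full column rank and $\one\notin\col X$.
\item $Z$ is separable or sufficiently scattered, and $C$ has full column rank.
\item Each $S_i$ has rank $P$, and $n_i>P$.
\item $W$ has full column rank.
\item There is a $g\in\R^P$ such that $\Phi_1'g=\dots=\Phi_K'g$ and the vectors $\Sigma_{11}g,\dots,\Sigma_{KK}g$ are affinely independent.
\item $\dim(\col\Phi_k\cap\col\Phi_l)\le1$ whenever $k\ne l$.
\end{enumerate}
Without Assumption 6, the same conclusion holds with $\Sigma_{kl}+\Sigma_{lk}$ in place of $\Sigma_{kl}$.
\end{lemma}

Section 1 of the Supplemental Materials proves Lemma \ref{lem:main}. Assumptions 1--3 and the conclusion are those of the original lemma. There, Assumption 3 is phrased in terms of regularly sampled B-splines, and it is used only through the property stated here. Assumptions 4--6 are our additions. They are imposed on $\omega$ alone and not on its competitors.

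Assumption 4 is necessary. If $Wc=0$ with $c\ne0$, then replacing $\Theta$ by $\Theta+vc'$, for any nonzero $v\in\R^P$, changes no $m_i$. This is not a relabeling, because $Z$ is unchanged and its columns are distinct by (Q).

Assumption 5 asks for a linear functional whose random part is the same in every feature. It holds for Lebesgue almost every $(\Phi_1,\dots,\Phi_K)$ when $(K-1)M<P$. Indeed, $\phi_{K1}$ and the columns of the matrices $\Phi_k-\Phi_K$, $k<K$, are then jointly linearly independent almost everywhere. Choose $g$ orthogonal to those columns but not to $\phi_{K1}$. All the $\Phi_k'g$ equal one vector $u\ne0$, and the differences $\Sigma_{kk}g-\Sigma_{KK}g=(\Phi_k-\Phi_K)u$ are linearly independent.

Assumption 6 holds almost everywhere when $2M\le P+1$, since $[\Phi_k\ \Phi_l]$ then has rank $\min(P,2M)\ge2M-1$ almost everywhere. The dimensions used to generate data in the simulations of \citet{marcoCov}, namely $P=8$, $K\le3$, and $M\le3$, satisfy both inequalities.

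When $M$ is large, Assumption 5 can be exchanged for other conditions. The next lemma records three such exchanges. It is proved in Section 2 of the Supplemental Materials and is not needed for Lemma \ref{lem:main}.

\begin{lemma}
\label{lem:variants}
Both assertions of Lemma \ref{lem:main} remain true after any one of the following changes:
\begin{enumerate}
\item[(a)] Assumption 5 is replaced by the conditions that the matrices $\Sigma_{kl}+\Sigma_{lk}$, $k\le l$, are linearly independent and that no nonzero quartic form vanishes at all of $z_1,\dots,z_N$.
\item[(b)] Assumption 5 is replaced by the conditions that $R\ge1$ and that two matrices have full column rank: $\Delta=[\mu_1-\mu_K\ \cdots\ \mu_{K-1}-\mu_K]$, and the matrix with rows $z_i'\otimes(1,\,x_i',\,x_{i1}x_i')$.
\item[(c)] Equivalence is required to hold for each curve at every value of its covariate vector, and Assumptions 4 and 5 are replaced by affine independence of $\mu_1,\dots,\mu_K$.
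\end{enumerate}
\end{lemma}

Part (a) puts no bound on $M$. When $K\le P$, its first condition holds at $\Phi_k=[e_k\ 0\cdots0]$, and hence almost everywhere, because a nonzero polynomial minor vanishes only on a null set. For $K=2$, its second condition asks only for five distinct allocation vectors. Part (b) identifies the allocations with no condition on the covariances. Part (c) includes the model without covariates.

\subsection{Relationship to the Original Argument}
\label{sec:rel}

The proof in \citet{marcoCov} has three gaps. First, between Equations (2) and (3) of its supplement, it cancels $\tilde x_i$ from
\[
\Big(\sum_kZ_{ik}\mu_k-\sum_kZ_{ik}^*\mu_k^*\Big)\tilde x_i=0 .
\]
The matrix in parentheses depends on $i$, so full rank of the design does not permit this. The cancellation is valid under the stronger notion of equivalence in Lemma \ref{lem:variants}(c). Second, Theorem 2 of \citet{chen} is applied without its rank hypothesis on the features. Third, $\Sigma_{kl}+\Sigma_{lk}$ is replaced by $2\Sigma_{kl}$, although a cross-covariance need not be symmetric.

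Our proof avoids the first difficulty by not using the means until $Z$ is known. It treats separable and sufficiently scattered allocations together, and it needs no theory of minimum volume simplices. Beyond elementary linear algebra, it uses only Hadamard's inequality and the inequality of arithmetic and geometric means.

Several ingredients are borrowed. Step 1 shortens the rank argument of \citet{marcoCov}, and the use of (Q) in Step 4 is theirs. The chain of inequalities in Step 3 is the standard device of the literature on the sufficiently scattered condition \citep{fu15,fu18}, applied here to a matrix and to its inverse. We have not seen Step 2, or the recovery of the nonsymmetric part of $\Sigma_{kl}$, in earlier work on these models.

\section{Counterexamples}
\label{sec:counter}

In this section, we give three counterexamples to the original lemma. They also show that none of Assumptions 4--6 can be deleted from Lemma \ref{lem:main}. Throughout, $K=2$, $R=1$, $N=4$, and
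\[
z_1=e_1,\qquad z_2=e_2,\qquad z_3=z_4=(t,1-t)',\qquad 0<t<1.
\]
These allocations are separable. They satisfy (Q) because a nonzero binary quadratic form vanishes on at most two lines through the origin. Take any $P\ge4$ B-splines and any grids that satisfy Assumption 3. Each example preserves every $m_i$ and $V_i$, and Assumptions 1--3 hold for both parameter values. Repeating the four rows makes $N$ arbitrarily large.

\subsection{Counterexample 1: Mean Structure}

Let $t=1/2$ and $X=(0,0,1,1)'$. The distribution of the data depends on $\eta_1,\eta_2$ only through $\eta_1+\eta_2$. Hence $(\eta_1+v,\eta_2-v)$ is equivalent to $(\eta_1,\eta_2)$ for every $v$. The remaining parameters are arbitrary, so they may be chosen to satisfy Assumptions 5 and 6.

\subsection{Counterexample 2: Allocation Structure}

Let $X=(0,1,0,1)'$. Each covariate value occurs with two linearly independent allocation vectors, so the $4\times4$ matrix $W$ is invertible for every $t$. We can therefore replace $t$ by any $s\in(0,1)$ and solve for a $\Theta^*$ that reproduces all four means. If $M=1$ and $\Phi_1=\Phi_2$, the covariances do not involve $t$. Thus $Z$ is not identifiable, although Assumptions 4 and 6 hold. If also $\mu_1=\mu_2$, the equivalence holds at every covariate value.

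The failure is not limited to special covariances. Let $M=2P$, and let the block matrix $(\Sigma_{kl})$ be positive definite, as it is almost everywhere. Put $V(s)=s^2\Sigma_{11}+(1-s)^2\Sigma_{22}+s(1-s)(\Sigma_{12}+\Sigma_{21})$ and
\[
\Sigma_{kk}^*=\Sigma_{kk},\qquad \Sigma_{12}^*=(\Sigma_{21}^*)'=\Sigma_{12}+\frac{V(t)-V(s)}{2s(1-s)}.
\]
For $s$ near $t$, the block matrix $(\Sigma^*_{kl})$ is positive definite, so it arises from some $\Phi_1^*,\Phi_2^*$ with $2P$ columns. By construction $V^*(s)=V(t)$, so all four covariances are reproduced.

\subsection{Counterexample 3: Cross-Covariance Structure}

Keep $X=(0,1,0,1)'$, fix any means, and let
\[
\Phi_1=\Phi_1^*=[e_1,\ e_2,\ e_3],\qquad \Phi_2=[e_2,\ -e_1,\ e_4],\qquad \Phi_2^*=[-e_2,\ e_1,\ e_4].
\]
Then $\Sigma_{kk}^*=\Sigma_{kk}$. With $J=e_1e_2'-e_2e_1'$, we have $\Sigma_{12}=J+e_3e_4'$ and $\Sigma_{12}^*=-J+e_3e_4'$. Since $J+J'=0$, every $V_i$ is unchanged, yet $\Sigma_{12}^*\ne\Sigma_{12}$. Swapping labels does not reconcile the two values, because it would change $Z$. Assumption 4 holds, Assumption 5 holds with $g=e_3+e_4$, and the intersection in Assumption 6 has dimension exactly two. The equivalence holds at every covariate value, so the original lemma is false under the stronger notion of equivalence as well.

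When $M=2P$, this failure too occurs almost everywhere. Adding a small skew-symmetric matrix to $\Sigma_{12}$, and its transpose to $\Sigma_{21}$, preserves every $V_i$ and the positive definiteness of $(\Sigma_{kl})$.

\section{Discussion}

The identifiability statement of \citet{marcoCov} does not follow from its three assumptions. Lemma \ref{lem:main} recovers its whole conclusion under three more. When $(K-1)M<P$ and $2M\le P+1$, the correction is exact outside a null set of covariance parameters: given the original assumptions, the model is identifiable up to relabeling if and only if $W$ has full column rank. For larger $M$, Lemma \ref{lem:variants} gives conditions that identify everything except the skew-symmetric parts of the cross-covariances, and Counterexample 3 shows that those parts can be lost.

We do not claim that Assumptions 5 and 6 are necessary at each parameter value, and we have not characterized all identifiable values. Like the original lemma, our results concern the likelihood with the allocations treated as parameters. They do not address the model in which the allocations are integrated against a prior, or the empirical findings of the EEG study.

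\newpage
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{section}{0}

\section{Proof of Lemma \ref{lem:main}}

Let $\omega^*$ be equivalent to $\omega$. Both $Z$ and $Z^*$ satisfy (S) and (Q). In particular both have rank $K$, since $Za=0$ makes the form $(a'\zeta)^2$ vanish at every $z_i$.

\medskip\noindent\emph{Step 1: the noise.}
The matrix $S_i'V_iS_i$ is positive semidefinite, and it is singular because $n_i>P$. So $\sigma^2$ is the smallest eigenvalue of $\operatorname{Cov}(Y_i)$, and $(\sigma^2)^*=\sigma^2$. As $S_i$ has rank $P$, it follows that $m_i^*=m_i$ and $V_i^*=V_i$.

\medskip\noindent\emph{Step 2: the column space of $Z$.}
Take $g$ from Assumption 5, and let $u$ be the common value of the $\Phi_k'g$. Then $\Phi(z_i)'g=u$, so $g'V_i^*g=g'V_ig=\|u\|^2$. The quadratic form
\[
\zeta\longmapsto\|\Phi^*(\zeta)'g\|^2-\|u\|^2(\one'\zeta)^2
\]
therefore vanishes at every $z_i^*$, and by (Q) it is zero. Evaluating it at $e_k-e_l$ shows that the vectors $(\Phi_k^*)'g$ also coincide. Computing $V_ig$ under each parameter value now gives
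\[
\sum_kZ_{ik}\Sigma_{kk}g=V_ig=\sum_kZ_{ik}^*\Sigma_{kk}^*g .
\]
Together with $Z\one=Z^*\one$, this says that $ZH=Z^*H^*$, where $H$ has rows $(1,g'\Sigma_{kk})$ and $H^*$ has rows $(1,g'\Sigma^*_{kk})$. By affine independence, $H$ has rank $K$. Hence $\col Z=\col(ZH)\subseteq\col Z^*$, and the two $K$-dimensional spaces are equal.

\medskip\noindent\emph{Step 3: the labels.}
Write $Z^*=ZA$, where $A$ is invertible with columns $a_k$. From $ZA\one=\one=Z\one$ we get $A\one=\one$, so $\sum_k\one'a_k=K$. Also $Za_k\ge0$. Hadamard's inequality, (S), and the inequality of arithmetic and geometric means give, in turn,
\[
|\det A|\le\prod_k\|a_k\|\le\prod_k\one'a_k\le1 .
\]
Exchanging $Z$ and $Z^*$ gives $|\det A^{-1}|\le1$, so equality holds throughout. Thus $\|a_k\|=\one'a_k$ for each $k$, and by (S) each $a_k$ is a multiple of a coordinate vector. Since $A$ is invertible and $A\one=\one$, it is a permutation matrix. Relabel $\omega^*$ so that $Z^*=Z$.

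\medskip\noindent\emph{Step 4: the features.}
The equations $m_i^*=m_i$ now read $(\Theta^*-\Theta)W'=0$. By Assumption 4, $\nu_k^*=\nu_k$ and $\eta_k^*=\eta_k$.

Each entry of $\Phi^*(\zeta)\Phi^*(\zeta)'-\Phi(\zeta)\Phi(\zeta)'$ is a quadratic form that vanishes at every $z_i$. By (Q) its coefficients are zero, that is,
\[
\Sigma_{kl}^*+\Sigma_{lk}^*=\Sigma_{kl}+\Sigma_{lk}\qquad(1\le k,l\le K).
\]
This proves the assertion made without Assumption 6. In particular $\Sigma_{kk}^*=\Sigma_{kk}$, so $\col\Phi_k^*=\col\Sigma_{kk}=\col\Phi_k$.

Finally, let $k\ne l$ and $D=\Sigma_{kl}^*-\Sigma_{kl}$. The last display says that $D'=-D$. The columns of $D$ lie in $\col\Phi_k$, and those of $D'=\Sigma^*_{lk}-\Sigma_{lk}$ lie in $\col\Phi_l$. So $D$ has rank at most one by Assumption 6. A real skew-symmetric matrix has even rank, so $D=0$. \qed

\section{Proof of Lemma \ref{lem:variants}}

Assumption 5 was used only in Step 2, to show that $\col Z^*=\col Z$. In each case we obtain this equality another way. Both spaces have dimension $K$, so one inclusion suffices.

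\medskip\noindent\emph{(a)}
The matrix with rows $\vect(V_i)'$ equals both $CG$ and $C^*G^*$, where $G$ has the linearly independent rows $\vect(\Sigma_{kl}+\Sigma_{lk})'/2$, $k\le l$, ordered like the columns of $C$. Hence $\col C\subseteq\col C^*$, and equality follows by dimension.

Let $y$ be the $k$th column of $Z^*$. The vectors $(y_i)$ and $(y_i^2)$ list the values of $\zeta_k(\one'\zeta)$ and $\zeta_k^2$ at the $z_i^*$, so they lie in $\col C^*=\col C$. Thus $y_i=q(z_i)$ and $y_i^2=r(z_i)$ for some quadratic forms $q$ and $r$. The quartic form $q(\zeta)^2-r(\zeta)(\one'\zeta)^2$ vanishes at every $z_i$ and is therefore zero. So $q$ vanishes on the hyperplane $\one'\zeta=0$, which means that $q(\zeta)=(\one'\zeta)(a'\zeta)$ for some $a$. Hence $y=Za$.

\medskip\noindent\emph{(b)}
Let $\tilde X=[\one\ X]$, and let $W_0$ consist of the first $(K-1)(R+1)$ columns of $W$. The matrix with rows $m_i'$ equals $\tilde X\mu_K'+W_0\Delta'$, and $\Delta'$ has full row rank. Its columns and those of $\tilde X$ therefore span $\col\tilde X+\col W_0=\col W$. All these columns lie in $\col W^*$, so Assumption 4 gives $\col W^*=\col W$.

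Let $y$ be a column of $Z^*$. Both $(y_i)$ and $(x_{i1}y_i)$ are columns of $W^*$, so they lie in $\col W$. Writing $y_i=\sum_kZ_{ik}(\alpha_k+b_k'x_i)$, we find that
\[
x_{i1}y_i-\sum_k\alpha_kZ_{ik}x_{i1}=\sum_kZ_{ik}\,b_k'(x_{i1}x_i).
\]
As a vector indexed by $i$, the left side lies in $\col W$. The second rank condition in (b) then forces every $b_k$ to vanish. Hence $y\in\col Z$.

\medskip\noindent\emph{(c)}
Step 1 now gives $m_i^*=m_i$ at every value of $x_i$, so $\sum_kZ_{ik}\mu_k=\sum_kZ_{ik}^*\mu_k^*$. Thus $ZH=Z^*H^*$, where $H$ has rows $(1,\vect(\mu_k)')$ and rank $K$. It follows that $\col Z\subseteq\col Z^*$. After Step 3 we have $Z^*=Z$, and then $H^*=H$ because $Z$ has rank $K$. This identifies the means without Assumption 4. The covariance part of Step 4 is unchanged. \qed

\end{document}
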